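# A short proof of estimation consistency in nonparametric additive beta regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Additive beta regression with a group SCAD penalty selects covariates when the response is a proportion. Fang, Fan, Lan and Wang (2018) stated a consistency theorem for the global maximizer of the penalized likelihood. We give a short proof of it, with a smaller error bound, for a fixed number of covariates and every tuning parameter. We use their four regularity conditions, which include bounded eigenvalues of the Fisher information. One correction is necessary: the published bounds belong to a penalty without the factor $n$ shown in the published objective, and with that factor the theorem is false. We treat both normalizations. The proof rests on one likelihood inequality, obtained by rounding the fitted means and taking a union bound. A second short argument allows slow polynomial growth of the number of covariates. With the factor $n$ and an explicit range of tuning parameters, it also gives exact selection. This replaces the published selection theorem, which is false as stated.

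**Keywords** Additive beta regression · Fractional response · Group SCAD · Global maximizer · Consistency

## 1 Introduction

Proportions, such as the share of body mass that is fat, are bounded and often skewed, and their variance changes with their mean. The beta regression of Ferrari and Cribari-Neto (2004) accounts for these features. Fang et al. (2018) replaced its linear predictor by a sum of unknown smooth functions. They expanded each function in splines and selected among them with a group version of the SCAD penalty of Fan and Li (2001). Their main result, Theorem 1, asserts that the selected model has bounded size, that it contains the true model, and that the coefficients converge at a stated rate.

The difficulty is that the estimator is a global maximizer. The log-likelihood is not concave, the coefficients and the precision are unrestricted, and the penalty is bounded. The published proof refers two of the three assertions to the least squares theory of Huang et al. (2010). For the remaining one, it takes a rate for the unpenalized estimator from Horowitz and Mammen (2004) and applies the quadratic approximation of Wang and Leng (2007). That approximation is used at the penalized estimator before this estimator is known to be near the truth. We know of no other proof of the theorem.

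Several related problems have been studied. Zhao et al. (2014) considered penalized beta regression with a fixed number of linear terms. Ramezani and Slawski (2025) allowed many more covariates than observations; their bounds concern the lasso, a known precision, and stationary points near the truth. Zhang and Zhang (2012) analyzed global solutions of least squares with concave penalties. Beyhum and Portier (2022) handled nonconvex losses on unrestricted domains, using an $\ell_1$ penalty and a nonnegative loss to confine the estimator to a ball. Neither of these two features is present here.

In this paper, we obtain the theorem from one inequality that holds on the whole parameter space. In the natural parameters of the beta family, the log-likelihood ratio is exactly a divergence minus a linear noise term. After division by one plus the precision, the coefficients of the noise are bounded. Rounding them leaves few enough possibilities for a union bound. This removes the preliminary estimator, the quadratic approximation and the group lasso theory. Apart from elementary probability, we use only the approximation order of splines and Sauer's counting bound.

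The ingredients are known. Counting rounded function values is the usual pseudo-dimension argument (Anthony and Bartlett 1999). A Chernoff bound with a negative quadratic term is the device behind offset complexities (Liang et al. 2015). Baraud and Chen (2020) used VC classes for a different, robust estimator in exponential families. Our local analysis follows Fan and Li (2001) and Fan and Peng (2004), and we count selected groups through the optimality conditions, as Bickel et al. (2009) did for the lasso. Our contribution is to combine these tools for the unrestricted beta likelihood.

The published statements cannot be proved exactly as printed. The estimation theorem has a misplaced factor $n$, and the selection theorem lacks an upper bound on the tuning parameter. One counterexample shows both defects.

Section 2 defines the estimator. Section 3 gives the results and compares them with the published ones, and Sect. 4 discusses their limits. The proofs are in the Appendix, where Appendix A alone proves the main theorem.

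## 2 Models and methodology

Let $(y_i,X_i)$, $i=1,\ldots,n$, be independent and identically distributed, with $X_i=(x_{i1},\ldots,x_{ip})^\top\in[a,b]^p$. Given $X_i$, the response has the beta distribution with shape parameters $\mu_i^0\phi_0$ and $(1-\mu_i^0)\phi_0$, where

$$\log\frac{\mu_i^0}{1-\mu_i^0}=\sum_{j=1}^p f_j(x_{ij}). \tag{2.1}$$

The precision $\phi_0>0$ is fixed and unknown. The nonzero components are those indexed by $\mathcal F_T=\{1,\ldots,q\}$, with $q\ge1$. Their smoothness is $d=k+\alpha>1/2$, where $k\ge0$ is an integer and $0<\alpha\le1$.

We use splines of a fixed degree, at least $\max(k,1)$, whose knot spacings are all of order $1/m$. Here $m\asymp n^\nu$ with $0<\nu\le1/(2d+1)$, which includes the usual choice $m\asymp n^{1/(2d+1)}$. Let $\Phi_j$ be a vector of $m$ functions that, together with the constant, form a basis of the spline space. We center them so that $E\Phi_j(x_{ij})=0$; centering changes only the unpenalized intercept. Put

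$$Z_i=\big(1,\Phi_1(x_{i1})^\top,\ldots,\Phi_p(x_{ip})^\top\big)^\top\in\mathbb R^D,\qquad D=1+pm.$$

For $\beta=(\beta_0,\beta_1^\top,\ldots,\beta_p^\top)^\top$, let $l(\beta,\phi)$ be the beta log-likelihood with predictors $Z_i^\top\beta$ and precision $\phi$. The estimator $(\tilde\beta,\tilde\phi)$ is any maximizer over $\mathbb R^D\times(0,\infty)$ of

$$L(\beta,\phi)=l(\beta,\phi)-\kappa\sum_{j=1}^pP_\lambda(\|\beta_j\|),\qquad \kappa\in\{1,n\}. \tag{2.2}$$

The norm is Euclidean, and $\lambda=\lambda_n\ge0$ is deterministic. The SCAD penalty is defined by $P_\lambda(0)=0$ and $P'_\lambda(t)=\min\{\lambda,(\gamma\lambda-t)_+/(\gamma-1)\}$, with $\gamma>2$ fixed. It is nondecreasing and $\lambda$-Lipschitz, equals $\lambda t$ on $[0,\lambda]$, and is constant on $[\gamma\lambda,\infty)$.

Equation (2.4) of Fang et al. (2018) displays $\kappa=n$, whereas their bounds and the objective in their Appendix B correspond to $\kappa=1$. To cover both, we write

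$$\Lambda=\kappa\lambda/n.$$

The selected set is $\tilde{\mathcal F}_T=\{1\le j\le p:\tilde\beta_j\ne0\}$.

## 3 Asymptotic properties

Throughout, $c$ and $C$ are positive constants that may change between occurrences and do not depend on $n$, $p$, $\lambda$ or $(\beta,\phi)$. We work under the conditions of Fang et al. (2018).

(C1) The number $q$ is fixed, and $\min_{j\le q}\|f_j\|_2\ge c$.

(C2) For $j\le q$, $Ef_j(x_{ij})=0$ and $|f_j^{(k)}(s)-f_j^{(k)}(t)|\le C|s-t|^\alpha$ on $[a,b]$.

(C3) Each covariate has a density lying between $c$ and $C$ on $[a,b]$.

(C4) The eigenvalues of the inverse Fisher information for $\beta$, per observation and at the true model, lie between $c$ and $C$.

The source prints a supremum in (C3) and leaves its knot condition unfinished. We use the pointwise density bounds of Huang et al. (2010), from which it takes (C3), and the standard knot spacing of Sect. 2.

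The information in (C4) is $E(w_iZ_iZ_i^\top)$, where $w_i$ is a continuous positive function of the bounded predictor (2.1). Hence (C4) is equivalent to

$$cI\le E(Z_iZ_i^\top)\le CI. \tag{3.1}$$

For example, it holds for independent uniform covariates and orthonormal spline bases.

A function with the smoothness in (C2) is within $Cm^{-d}$ of the spline space in the supremum norm (de Boor 2001, Chap. XII). Centering the approximant at most doubles this error. We can therefore fix $\beta^*$, with $\beta_0^*=0$ and $\beta_j^*=0$ for $j>q$, such that for large $n$

$$\sup_x|f_j(x)-\Phi_j(x)^\top\beta_j^*|\le Cm^{-d},\qquad c\le\|\beta_j^*\|\le C\qquad(j\le q). \tag{3.2}$$

The second statement follows from the first, (C1)–(C3) and (3.1).

Equivalence of norms for polynomials on each knot interval gives $\sup s^2\le Cm\int s^2$ for every spline $s$. Applying this to $s=u^\top\Phi_j$ with $\|u\|=1$, we obtain

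$$\sup_x\|\Phi_j(x)\|^2\le Cm,\qquad \|Z_i\|^2\le CD. \tag{3.3}$$

In the results below, a maximizer exists with probability tending to one, and the conclusions hold simultaneously for all maximizers.

**Theorem 1** (Estimation consistency) *Let $p$ be fixed and assume (C1)–(C4). For either value of $\kappa$ and any sequence $\lambda\ge0$:*

(i) *$|\tilde{\mathcal F}_T|\le M_1q$ for a constant $M_1>1$.*

(ii) *If $m\Lambda^2\to0$, then $P(\tilde{\mathcal F}_T\supset\mathcal F_T)\to1$.*

(iii) $\sum_{j=1}^p\|\tilde\beta_j-\beta_j^*\|^2=O_p(m^{-2d}\log n+m\Lambda^2)$.

The proof is in Appendix A. To compare with the published theorem, put $\lambda_*=\max_jP'_\lambda(\|\beta_j^*\|)$. That theorem asserts (i), the inclusion in (ii) when $m\lambda_*^2/n^2\to0$, and the error bound

$$O_p(m^{1-2d})+O_p(m^2\lambda_*^2/n^2). \tag{3.4}$$

Either $\|\beta_1^*\|\le\lambda$, in which case $\lambda_*=\lambda$, or $\lambda<\|\beta_1^*\|\le C$. So for $\kappa=1$ we have $m\Lambda^2\le2m\lambda_*^2/n^2+Cm/n^2$. Since $m/n^2=o(m^{-2d})$ and $\log n=o(m)$, Theorem 1 implies all three published assertions with no restriction on $\lambda$. It also improves (3.4) by a factor of at least $m/\log n$.

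The source specifies no growth of $p$, and part (i) is immediate when $p$ is fixed. The next theorem bounds the model size when $p$ grows, removes the logarithm, and gives exact selection. It uses the following condition.

(C5′) $p^2m^{1-2d}\log n\to0$ and $pm\Lambda^2\to0$.

**Theorem 2** (Growing dimension and selection consistency) *Let $p$ depend on $n$, and assume (C1)–(C4) and (C5′).*

(i) *$P(\tilde{\mathcal F}_T\supset\mathcal F_T)\to1$ and $\sum_{j=1}^p\|\tilde\beta_j-\beta_j^*\|^2=O_p(pm^{-2d}+\Lambda^2)$.*

*Suppose also that $\Lambda^2/(pm^{-2d})\to\infty$.*

(ii) *If $\kappa=1$, then $P(|\tilde{\mathcal F}_T|\le M_1q)\to1$ for a constant $M_1$ independent of $n$ and $p$.*

(iii) *If $\kappa=n$, then $P(\tilde{\mathcal F}_T=\mathcal F_T)\to1$ and $\sum_{j=1}^p\|\tilde\beta_j-\beta_j^*\|^2=O_p(m^{-2d})$.*

The proof is in Appendix B. The range $pm^{-2d}\ll\Lambda^2\ll(pm)^{-1}$ is nonempty whenever the first half of (C5′) holds. In this range, parts (i) and (ii) give the three published conclusions for growing $p$.

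The rates carry over to $\hat f_j=\Phi_j^\top\tilde\beta_j$, because (C3), (3.1) and (3.2) give

$$\sum_{j=1}^p\|\hat f_j-f_j\|_2^2\le C\sum_{j=1}^p\|\tilde\beta_j-\beta_j^*\|^2+Cm^{-2d}.$$

In part (iii), the choice $m\asymp n^{1/(2d+1)}$ thus yields the rate $n^{-2d/(2d+1)}$.

The last result, proved in Appendix C, shows why the printed statements need correction.

**Proposition 1** *Let $p>q$ be fixed, let $m\asymp n^{1/(2d+1)}$, and assume (C1)–(C4). If $\kappa\lambda=n^{7/4}$, then $P(\tilde{\mathcal F}_T=\varnothing)\to1$.*

For $\kappa=n$, this choice gives $\lambda_*=n^{3/4}$ and $m\lambda_*^2/n^2=m/\sqrt n\to0$. The published Theorem 1(ii) therefore fails for the displayed objective.

The published Theorem 2 asserts exact selection when

$$\frac{\lambda_*m^{1/4}}{nr_n}\to0,\qquad\frac{n}{\lambda_*m^{(2d+1)/2}}\to0,\qquad r_n\max_{j>q}\|\tilde\beta_j\|=O_p(1).$$

In Proposition 1 all three conditions hold with $r_n=n$, for both values of $\kappa$. That theorem is thus false under either normalization.

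## 4 Discussion

The estimation theorem follows from a single lower bound on the loss of likelihood away from the truth. Derivatives of the likelihood are needed only for the refinements and the counterexample. All results concern global maximizers and do not guarantee that a given algorithm finds one.

Some restriction on $p$ is unavoidable. If $p\ge n$ and $X_i$ has a joint density, then almost surely a linear predictor interpolates the logits of all the responses. Letting $\phi\to\infty$ sends $l$ to infinity while the penalty stays bounded, so no maximizer exists. We make no claim for the range between (C5′) and $p\ge n$.

We have taken (C4) as printed, and it fixes the scale of the basis. B-splines that sum to one do not satisfy it, since their Gram matrix has bounded trace. The appendix of Fang et al. (2018) nevertheless uses eigenvalues of order $1/m$. Suppose that (C4) is altered accordingly, so that it holds after the basis is multiplied by $\sqrt m$. In the rescaled coefficients the penalty is $P_\lambda(\sqrt m\|\beta_j\|)$. The proofs of Theorems 1 and 2(i) use only that the penalty is nonnegative, vanishes at zero and is Lipschitz, so they apply with $\Lambda=\kappa\lambda\sqrt m/n$.

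For $\kappa=1$, fixed $p$ and $m\lambda/n\to0$, Theorem 2(i) then gives the inclusion and the bound $O_p(m^{1-2d}+m^2\lambda^2/n^2)$ for the original coefficients. This is (3.4) throughout the range in which it tends to zero. For larger $\lambda$ under the altered condition, we obtain only a weaker bound and do not prove the inclusion.

## Appendix

### Appendix A: The proof of Theorem 1

Write $\vartheta=(\beta,\phi)$, $\vartheta^*=(\beta^*,\phi_0)$ and $\varepsilon^2=pm^{-2d}\log n$. The condition $D\varepsilon^2\to0$ is the first half of (C5′), and it is automatic for fixed $p$ because $d>1/2$. Since $m/n\le Cm^{-2d}$, we have $D\log n\le Cn\varepsilon^2$, so this condition also gives $D^2/n\to0$.

**Lemma 1** *Assume (C1)–(C4) and $D\varepsilon^2\to0$. With probability tending to one, every $\vartheta=\vartheta^*+v$ in $\mathbb R^D\times(0,\infty)$ satisfies*

$$\frac{l(\vartheta^*)-l(\vartheta)}n\ge\frac{c\|v\|^2}{1+\sqrt D\|v\|}-C\varepsilon^2. \tag{A.1}$$

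*Proof* Define the matrix $J_i$ by $J_i\vartheta=(Z_i^\top\beta,\phi)$, and put

$$\omega_i=(\eta_i,\phi)=J_i\vartheta,\qquad\mu_i=(1+e^{-\eta_i})^{-1},\qquad\theta_i=\phi\,(\mu_i,1-\mu_i).$$

A superscript $0$ denotes the true value, and a star the value at $\vartheta^*$. The true values lie in fixed compact subsets of their domains. By (3.2), $\omega_i^*$ and $\theta_i^*$ are within $Cm^{-d}$ of them.

Let $T_i=(\log y_i,\log(1-y_i))$ and $A=\log B$, where $B$ is the beta function. The log density is $\ell_i=\langle\theta_i-(1,1),T_i\rangle-A(\theta_i)$. Set

$$e_i=T_i-\nabla A(\theta_i^0),\qquad K_i(\theta)=A(\theta)-A(\theta_i^0)-\langle\nabla A(\theta_i^0),\theta-\theta_i^0\rangle,$$

and abbreviate $K_i=K_i(\theta_i)$. Then $E(e_i\mid X_i)=0$, and

$$\ell_i^0-\ell_i=K_i-\langle e_i,\theta_i-\theta_i^0\rangle,\qquad E\big(e^{\langle e_i,u\rangle}\mid X_i\big)=e^{K_i(\theta_i^0+u)}. \tag{A.2}$$

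*Step 1: the divergence.* The Hessian of $A$ is the covariance matrix of $T_i$, so it is continuous and positive definite. Hence, for a fixed small $\delta>0$,

$$c\|u\|^2\le K_i(\theta_i^0+u)\le C\|u\|^2\qquad(\|u\|\le\delta). \tag{A.3}$$

By convexity, the growth outside this ball is at least linear. With $H(s)=s^2/(1+s)$, this says that $K_i\ge cH(\|\theta_i-\theta_i^0\|)$. Since $1+\|\theta_i-\theta_i^0\|\asymp1+\phi$ and $H(s)\ge s-1$,

$$K_i\ge\frac{c\|\theta_i-\theta_i^0\|^2}{1+\phi},\qquad1+\phi\le C(1+K_i). \tag{A.4}$$

Splitting the beta integral at $1/2$ gives

$$B(\theta_i)\ge2^{-\phi}\Big\{\frac1{\phi\mu_i}+\frac1{\phi(1-\mu_i)}\Big\}\ge2^{-\phi}\phi^{-1}e^{|\eta_i|}. \tag{A.5}$$

Thus $|\eta_i|\le A(\theta_i)+2\phi\le K_i+C(1+\phi)\le C(1+K_i)$. It follows that

$$K_i\ge cH(\|\omega_i-\omega_i^0\|). \tag{A.6}$$

Indeed, if $\|\theta_i-\theta_i^0\|\le\delta$, use (A.3) and the smoothness of the map $\theta_i\mapsto\omega_i$. Otherwise $K_i\ge c$, so $\|\omega_i-\omega_i^0\|\le C(1+K_i)\le CK_i$, and $H(s)\le s$.

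*Step 2: the noise.* Condition on the covariates. With $t=\phi/(1+\phi)$, the vectors

$$h_i=\frac{\theta_i-\theta_i^0}{1+\phi}=t\,(\mu_i,1-\mu_i)-(1-t)\theta_i^0$$

are uniformly bounded. Round $t$ and each $\mu_i$ down to a multiple of $1/n$. This produces vectors $\bar h_i$ with $\|h_i-\bar h_i\|\le C/n$.

The rounded means are determined by which of the $n(n-1)$ inequalities

$$Z_i^\top\beta\ge\log\{r/(n-r)\},\qquad1\le i\le n,\quad1\le r<n,$$

hold. As a point ranges over $\mathbb R^D$, any $N$ affine inequalities produce at most $(N+1)^D$ patterns of truth values (Sauer 1972; Anthony and Bartlett 1999, Chap. 3). So there are at most $n^{2D+1}$ arrays $(\bar h_1,\ldots,\bar h_n)$.

By (A.4), we can fix $c_0>0$ such that $c_0(1+\phi)\|h_i\|^2\le K_i/4$. By (A.3), a small enough constant $\tau>0$ satisfies $K_i(\theta_i^0+\tau\bar h_i)\le\tau c_0\|\bar h_i\|^2$. For each array, (A.2) and independence then give

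$$E\exp\Big[\tau\sum_i\big\{\langle e_i,\bar h_i\rangle-c_0\|\bar h_i\|^2\big\}\Big]\le1.$$

By Markov's inequality and a union bound, with probability at least $1-1/n$ the sum is at most $\tau^{-1}(2D+2)\log n$ for all arrays. Undoing the rounding changes it by at most $Cn^{-1}\sum_i(1+\|e_i\|)=O_p(1)$.

Now multiply by $1+\phi$. With probability tending to one, for all $\vartheta$,

$$\sum_i\langle e_i,\theta_i-\theta_i^0\rangle\le\frac14\sum_iK_i+C(1+\phi)D\log n\le\frac12\sum_iK_i+Cn\varepsilon^2.$$

The last step uses $1+\phi\le C(1+n^{-1}\sum_iK_i)$ and $D\log n\le Cn\varepsilon^2=o(n)$. Hence

$$\sum_i\ell_i^0-l(\vartheta)\ge\frac12\sum_iK_i-Cn\varepsilon^2.$$

At the single point $\vartheta^*$, both the total divergence and the variance of the total noise are at most $Cnm^{-2d}$, and $nm^{-2d}\to\infty$. By Chebyshev's inequality, $\sum_i\ell_i^0-l(\vartheta^*)\le Cn\varepsilon^2$ with probability tending to one. Subtracting,

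$$l(\vartheta^*)-l(\vartheta)\ge\frac12\sum_iK_i-Cn\varepsilon^2. \tag{A.7}$$

*Step 3: the coefficients.* We have $J_iv=\omega_i-\omega_i^*$ and $H(s+s')\le4H(s)+4H(s')$. So (3.3) and (A.6) give

$$\frac{\|J_iv\|^2}{1+C\sqrt D\|v\|}\le H(\|J_iv\|)\le CK_i+Cm^{-2d}.$$

The mean squared Frobenius distance between $n^{-1}\sum_iZ_iZ_i^\top$ and its expectation is at most $E\|Z_i\|^4/n\le CD^2/n\to0$. By (3.1), with probability tending to one, $n^{-1}\sum_i\|J_iv\|^2\ge c\|v\|^2$ for all $v$. Averaging the last display over $i$ and using (A.7) proves (A.1). ∎

*Proof of Theorem 1* Work on the event of Lemma 1. The continuous function $L$ tends to $-\infty$ as $\|v\|\to\infty$. By (A.5), it also does so as $\phi\to0$, uniformly in $\beta$. Hence a maximizer $\tilde\vartheta=\vartheta^*+v$ exists.

Let $\Pi(\vartheta)=(\kappa/n)\sum_jP_\lambda(\|\beta_j\|)$. Only the $q$ true groups contribute to $\Pi(\vartheta^*)$. The term of each can decrease by at most $\Lambda\|v\|$, and by at most $\Lambda\|\beta_j^*\|$. Since $L(\tilde\vartheta)\ge L(\vartheta^*)$,

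$$\frac{l(\vartheta^*)-l(\tilde\vartheta)}n\le\Pi(\vartheta^*)-\Pi(\tilde\vartheta)\le C\Lambda\min(\|v\|,1). \tag{A.8}$$

Combine this with (A.1). If $\sqrt D\|v\|\le1$, then $\|v\|^2\le C\varepsilon^2+C\Lambda\|v\|$. Otherwise $\|v\|\le C\sqrt D\{\varepsilon^2+\Lambda\min(\|v\|,1)\}$. Since $\sqrt D\varepsilon\to0$, both cases give

$$\|v\|\le C(\varepsilon+\Lambda)+C\sqrt D\,\Lambda\min(\|v\|,1). \tag{A.9}$$

For fixed $p$ we have $D\asymp m$, so (A.9) proves (iii). If $m\Lambda^2\to0$, the right side tends to zero. By (3.2), no true group can then vanish, which proves (ii). Part (i) holds with $M_1=p+1$. ∎

### Appendix B: The proof of Theorem 2

We keep the notation of Appendix A. Let $g=n^{-1}\nabla l(\vartheta^*)$, and let $g_T$ consist of its coordinates for the intercept, the precision and the true groups.

**Lemma 2** *Assume the conditions of Lemma 1, and let $\sqrt D\,\delta_n\to0$. With probability tending to one,*

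$$cI\le-n^{-1}\nabla^2l(\vartheta)\le CI\qquad\text{whenever }\|\vartheta-\vartheta^*\|\le\delta_n.$$

*Moreover, $\|g\|=O_p(\sqrt p\,m^{-d})$ and $\|g_T\|=O_p(m^{-d})$.*

*Proof* Regard $\ell_i$ as a function of $\omega_i$, and put $W_i=1+\|T_i\|$, so that $E(W_i^2\mid X_i)\le C$. On the stated ball, $\|\omega_i-\omega_i^0\|\le C(\sqrt D\delta_n+m^{-d})\to0$. The derivatives of $\ell_i$ up to order three are therefore bounded there by $CW_i$.

Let $M_i$ be either $-\ell_i''(\omega_i^0)$ or $W_iI_2$. In both cases the eigenvalues of $E(M_i\mid X_i)$ lie in $[c,C]$; in the first case this matrix is the Fisher information for $\omega_i$. As in Step 3 above, $n^{-1}\sum_iJ_i^\top M_iJ_i$ is within $O_p(D/\sqrt n)=o_p(1)$ of its mean in Frobenius norm. By (3.1), both averages have eigenvalues in $[c,C]$ with probability tending to one.

Replacing $\omega_i^0$ by $\omega_i$ changes the quadratic form of the first average by at most $o(1)$ times that of the second. This proves the Hessian bounds.

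Next write $g=n^{-1}\sum_iJ_i^\top\ell_i'(\omega_i^0)+R$. The summands are independent and centered. So the first term has mean square at most $CD/n\le Cpm^{-2d}$, and its restriction to the coordinates of $g_T$ has mean square at most $Cm/n\le Cm^{-2d}$. Finally, uniformly over unit vectors $u$,

$$|u^\top R|\le Cm^{-d}\Big(\frac1n\sum_iW_i\Big)^{1/2}\Big(\frac1n\sum_iW_i\|J_iu\|^2\Big)^{1/2}=O_p(m^{-d}).$$

This gives both bounds on the score. ∎

*Proof of Theorem 2* All statements below hold with probability tending to one. A maximizer exists as before. Since $\sqrt D\Lambda\to0$, the last term of (A.9) can be absorbed, giving $\|v\|\le C(\varepsilon+\Lambda)=o(D^{-1/2})$. Thus every true group is selected, and Lemma 2 applies on a ball containing $\tilde\vartheta$. Taylor's formula and (A.8) yield

$$c\|v\|^2\le\langle g,v\rangle+\Pi(\vartheta^*)-\Pi(\tilde\vartheta),\qquad n^{-1}\|\nabla l(\tilde\vartheta)\|\le\|g\|+C\|v\|. \tag{B.1}$$

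The first inequality and (A.8) give $\|v\|\le C(\|g\|+\Lambda)$, which proves (i).

For the other parts, the additional assumption gives $\|g\|=o_p(\Lambda)$. The penalty is linear on $[0,\lambda]$, so the first-order condition for group $j$ shows that

$$0<\|\tilde\beta_j\|<\lambda\quad\Longrightarrow\quad n^{-1}\|\nabla_{\beta_j}l(\tilde\vartheta)\|=\Lambda. \tag{B.2}$$

Let $\kappa=1$. Then $\lambda=n\Lambda\to\infty$ while $\max_j\|\tilde\beta_j\|\le C$, so (B.2) applies to every selected group. Summing its squares and using (B.1),

$$|\tilde{\mathcal F}_T|\,\Lambda^2\le(\|g\|+C\|v\|)^2\le C\Lambda^2.$$

This proves (ii).

Let $\kappa=n$, so that $\lambda=\Lambda\to0$. For $j\le q$, both $\|\beta_j^*\|$ and $\|\tilde\beta_j\|$ exceed $\gamma\lambda$, where the penalty is constant. Hence $\Pi(\vartheta^*)\le\Pi(\tilde\vartheta)$. By (B.1), both $\|v\|$ and $n^{-1}\|\nabla l(\tilde\vartheta)\|$ are at most $C\|g\|=o_p(\lambda)$.

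A selected group with $j>q$ would now contradict (B.2), so $\tilde{\mathcal F}_T=\mathcal F_T$. It follows that $\langle g,v\rangle\le\|g_T\|\|v\|$, and (B.1) gives $\|v\|\le C\|g_T\|=O_p(m^{-d})$. This proves (iii). ∎

### Appendix C: The proof of Proposition 1

Compare $\tilde\vartheta=\vartheta^*+v$ with the point $(0,\phi_0)$. This point has no penalty, and its log-likelihood is $l(\vartheta^*)+O_p(n)$. Lemma 1 therefore gives

$$\frac{c\|v\|^2}{1+\sqrt D\|v\|}+\Pi(\tilde\vartheta)=O_p(1).$$

In particular $\tilde\phi=O_p(\sqrt m)$. Since $\kappa\lambda^2/n\to\infty$, all groups also satisfy $\|\tilde\beta_j\|<\lambda$ with probability tending to one. By the first-order condition (B.2), any nonzero group then has $\|\nabla_{\beta_j}l(\tilde\vartheta)\|=n^{7/4}$.

On the other hand, with $\psi$ the digamma function,

$$\frac{\partial\ell_i}{\partial\eta_i}=\phi\mu_i(1-\mu_i)\Big\{\log\frac{y_i}{1-y_i}-\psi(\phi\mu_i)+\psi(\phi(1-\mu_i))\Big\}.$$

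Since $|s\psi(s)|\le C(1+s^2)$ for $s>0$, this derivative is bounded in absolute value by $C(1+\phi^2)W_i$. By (3.3) and $m=o(\sqrt n)$,

$$\|\nabla_{\beta_j}l(\tilde\vartheta)\|=O_p(nm^{3/2})=o_p(n^{7/4}).$$

Hence every group is zero with probability tending to one. ∎
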